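# The Lavrentiev gap for extended valued scalar functionals: a critical length of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Alberti and Serra Cassano, a one-dimensional autonomous functional with a free end point has no Lavrentiev gap if its Borel Lagrangian is bounded for bounded states and small velocities. We show that for scalar multiple integrals the validity of this theorem depends on the shape of the domain.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $\Lambda(t,\xi)$ a Borel Lagrangian with values in $[0,+\infty]$, and $u$ a bounded Sobolev function of finite energy. Suppose that $\Lambda$ is bounded for $|\xi|\le\nu$ and $t$ near the range of $u$. We define a length $\ell(\Omega)>0$, which is infinite if $\Omega$ is star-shaped with respect to a ball. We prove that $u$ is a limit in norm and energy of Lipschitz functions whenever $\operatorname{osc}u<\nu\,\ell(\Omega)$.

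Such a restriction is needed. On every planar $C^2$ domain that is not simply connected, a gap occurs in $W^{1,p}$, $p<2$, without boundary conditions, for an autonomous Lagrangian that is convex in the gradient. The threshold is exact for a class of domains with a convex hole, and equals $\pi\nu$ on the annulus $1<|x|<5$. For a Dirichlet datum with Lipschitz constant less than $\nu$, no restriction on the oscillation is required.

## 1. Introduction

### The state of the art

Consider the functional
$$F(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx,\qquad u\in W^{1,p}(\Omega),$$
where $L\ge0$ may take the value $+\infty$. There is a *Lavrentiev gap* at $u$ if no sequence of admissible Lipschitz functions converges to $u$ in both norm and energy.

In *one dimension*, Alberti and Serra Cassano [2] excluded the gap for every autonomous Borel Lagrangian $\Lambda$ satisfying
$$\forall K>0\quad\exists\nu>0\qquad \Lambda(t,\xi)\text{ is bounded for }|t|\le K,\ |\xi|\le\nu. \tag{B}$$
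Mariconda [16] extended this to a class of non autonomous Lagrangians and clarified the role of the boundary conditions. Hypothesis (B) suffices when one end point is free. An example of Alberti, presented in [16], shows that it does not suffice when both are prescribed.

In *higher dimensions*, Bousquet [9] excluded the gap for scalar autonomous Lagrangians that are real valued, continuous, and convex in the gradient. Non autonomous versions are in [7]. Bertin and Huguet [4] treat nonconvex real valued Lagrangians that are continuous in $u$, and Bertin and Treu [5] treat discontinuous, possibly unbounded functions of the gradient alone. Approximation by bounded functions is studied in [10]. To our knowledge, no multidimensional result is available under (B) alone. That hypothesis allows constraints $\nabla u\in D(u)$ with unbounded sets $D(t)$ depending measurably on the level $t$.

### The main results

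We address two questions suggested by [16].

1. Does (B) exclude the gap in every dimension once the boundary values are left free?
2. Which Dirichlet data can be preserved under (B)?

The answer to the first question is negative in general. The obstruction comes from paths in $\overline\Omega$ that cannot be moved off the boundary, to first order, by translating them and slowing them down. We call $\ell(\Omega)$ the infimum of their lengths. For a bounded function $u$ of finite energy, with $\nu$ as in (B) near its range, we prove the following.

- There is no gap for the free problem if $\operatorname{osc}u<\nu\,\ell(\Omega)$ (Theorem 3.1). In particular, the scalar case of the theorem of [2] holds in every dimension on domains star-shaped with respect to a ball.
- On every planar $C^2$ domain with a hole, (B) does not exclude the gap for the free problem when $p<2$ (Theorem 3.3 and Corollary 3.4). For a smooth uniformly convex hole far from a convex outer boundary, the threshold $\nu\,\ell(\Omega)$ is optimal and we compute it.
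- On any Lipschitz domain there is no gap for a Dirichlet datum with Lipschitz constant less than $\nu$ (Theorem 3.1). The constant $\nu$ cannot be increased (Example 3.6).

Thus the one-dimensional picture can be reversed: on an annulus, slowly varying boundary data exclude the gap, while free boundary values do not. The positive results need neither convexity nor continuity in $(u,\nabla u)$, and they allow a continuous dependence on $x$ under an integrability condition. We do not prove that $\ell(\Omega)$ is the exact threshold for every domain, and we leave open the two cases of equality.

### A word on the proof

As in [9], we replace functions by the characteristic functions of their epigraphs. For the Dirichlet problem we then use Bousquet's convolution in the $x$ variable. For the free problem we pass instead to the dual problem, in the spirit of [8]. Its unknowns are vector fields on $\Omega\times\mathbb R$, which we decompose into curves by Smirnov's theorem. We cut each curve into pieces whose projections on $\Omega$ are shorter than $\ell(\Omega)$, and push each piece away from the boundary separately. Related questions on moving trajectories off a state constraint are studied in control theory [6].

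This gives an approximation for a convexified model Lagrangian. We return to the given Lagrangian by the pyramid construction of Cellina and Friesecke [11, 15], iterated in a way reminiscent of Alberti's Lusin theorem for gradients [1].

## 2. Notation and Basic Assumptions

### 2.1 Basic Assumptions

- $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected open set with Lipschitz boundary, and $1\le p<\infty$.
- $L:\overline\Omega\times\mathbb R\times\mathbb R^N\to[0,+\infty]$ is Borel, and $\{L<+\infty\}=\overline\Omega\times D$ for some set $D$.
- $L(\cdot,t,\xi)$ is continuous on $\overline\Omega$ for every $(t,\xi)\in D$.

We set $\Lambda(t,\xi)=\sup_xL(x,t,\xi)$. In the autonomous case $\Lambda=L$, and the assumptions on $L$ reduce to Borel measurability.

### 2.2 Notation

$B_r(x)$ is the closed ball of radius $r$ centered at $x$, and $B_r=B_r(0)$. Lebesgue measure is $|\cdot|$, and $1_A$ is the characteristic function of $A$. We write $\operatorname{osc}u=\operatorname{ess\,sup}u-\operatorname{ess\,inf}u$. We often use the fact that
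$$\nabla u=0\quad\text{a.e. on }u^{-1}(Z)\qquad\text{if } u\in W^{1,1}(\Omega),\ Z\subset\mathbb R,\ |Z|=0. \tag{2.1}$$

### 2.3 Two variational problems

Problem $(\mathcal P)$ consists in minimizing $F$ on $W^{1,p}(\Omega)$. Given a Lipschitz function $\varphi:\mathbb R^N\to\mathbb R$, problem $(\mathcal P_\varphi)$ consists in minimizing $F$ on $\varphi+W^{1,p}_0(\Omega)$.

**Definition 2.1.** There is *no gap* at an admissible $u$ with $F(u)<+\infty$ if there are admissible Lipschitz functions $u_n$ such that $u_n\to u$ in $W^{1,p}(\Omega)$ and $L(x,u_n,\nabla u_n)\to L(x,u,\nabla u)$ in $L^1(\Omega)$. The *Lavrentiev phenomenon* occurs if restricting the problem to Lipschitz functions increases its infimum.

### 2.4 The critical length

A vector $d$ is *inward* at $x\in\overline\Omega$ if $x'+\varepsilon d'\in\Omega$ for all $x'\in\overline\Omega$ near $x$, all $d'$ near $d$, and all small $\varepsilon>0$. Such pairs $(x,d)$ form a relatively open subset of $\overline\Omega\times\mathbb R^N$. At an interior point every vector is inward.

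**Definition 2.2.** A Lipschitz path $\gamma:[0,1]\to\overline\Omega$ is *free* if there are $d_0\in\mathbb R^N$ and a bounded measurable $\alpha\ge0$ such that
$$d(s)=d_0-\int_0^s\alpha\,\gamma'$$
is inward at $\gamma(s)$ for every $s$. The *critical length* $\ell(\Omega)$ is the infimum of the lengths of the paths that are not free, with $\inf\emptyset=+\infty$.

The velocity of $\gamma+\varepsilon d$ is $(1-\varepsilon\alpha)\gamma'$, so this path is a slowed down copy of $\gamma$.

Every point of a Lipschitz boundary has an inward vector. By compactness, short paths are free with $\alpha=0$, so $\ell(\Omega)>0$. If $\Omega$ is star-shaped with respect to a ball centered at $x_*$, then $d=x_*-\gamma$ works for every path, so $\ell(\Omega)=+\infty$.

**Lemma 2.3.** *Let $\ell_0<\ell(\Omega)$. There are $A\ge1$ and $\varepsilon_0>0$ with the following property. To each Lipschitz path $\gamma$ in $\overline\Omega$ of length at most $\ell_0$ one can assign, in a Borel way, a Lipschitz map $d$ such that*
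$$d'=-\alpha\gamma',\qquad 0\le\alpha\le A,\qquad |d|\le A,\qquad B_\varepsilon(\gamma(s)+\varepsilon d(s))\subset\Omega$$
*for all $s$ and all $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Reparametrizing with constant speed, we may work in the compact set of $\ell_0$-Lipschitz paths $[0,1]\to\overline\Omega$. Fix such a path $\gamma$, with $d_0,\alpha$ as in Definition 2.2. By openness we may take $\alpha$ to be a step function. For these fixed $d_0,\alpha$, the map $d$ depends continuously on the path in the uniform norm.

By compactness of $[0,1]$ there is $\delta>0$ such that $x+\varepsilon d'\in\Omega$ whenever $x\in\overline\Omega\cap B_\delta(\gamma(s))$, $|d'-d(s)|\le2\delta$ and $0<\varepsilon\le\delta$. Hence $(d_0/\delta,\alpha/\delta)$ has the required property for all paths near $\gamma$, with $\varepsilon_0=\delta^2$. Take a finite cover by such neighborhoods and use the first one containing the given path. ∎

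## 3. Non-occurrence and occurrence of the Lavrentiev gap

### 3.1 Non-occurrence of the gap

**Theorem 3.1.** *Under the Basic Assumptions, let $u\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$ satisfy $\Lambda(u,\nabla u)\in L^1(\Omega)$. Let $\nu>0$ and suppose that:*

$(\mathrm B_{u,\nu})$ *$\Lambda$ is bounded on $\mathcal O\times B_\nu$ for some open interval $\mathcal O\supset[\operatorname{ess\,inf}u,\operatorname{ess\,sup}u]$.*

1. *If $\operatorname{osc}u<\nu\,\ell(\Omega)$, there is no gap at $u$ for $(\mathcal P)$.*
2. *If $u\in\varphi+W_0^{1,p}(\Omega)$ and $\operatorname{Lip}\varphi<\nu$, there is no gap at $u$ for $(\mathcal P_\varphi)$.*

The proof occupies Section 4.

**Remark 3.2.** If $\Lambda$ is bounded on bounded sets, then $\nu$ is arbitrary, and the inequalities in Claims 1 and 2 impose no restriction. The integrability of $\Lambda(u,\nabla u)$ follows from $F(u)<+\infty$ if, for every $K>0$,
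$$\Lambda(t,\xi)\le C_K\big(1+|\xi|^p+L(x,t,\xi)\big)\qquad\text{for all }x,\ \xi\text{ and }|t|\le K. \tag{3.1}$$
This holds for products $L=\Lambda_0(t,\xi)\Psi(x,t)$, of the kind considered in [16], when $\Psi$ and $1/\Psi$ are locally bounded.

### 3.2 Occurrence of the gap

Let $\Omega\subset\mathbb R^2$ be of class $C^2$. A *hook of length $l$* is a unit speed $C^2$ path $\gamma:[-\beta_0,l+\beta_0]\to\overline\Omega$, with $\beta_0>0$, such that for some unit vector $e$:

- $\gamma'\cdot e>0$ on $(0,l)$;
- $\gamma(t)\in\partial\Omega$ for $t$ near $0$ and near $l$;
- the outer normals at $\gamma(0)$ and $\gamma(l)$ are $e$ and $-e$, and the curvature of $\partial\Omega$ is nonzero at both points.

The model is a half circle on the inner boundary of an annulus, slightly prolonged at both ends.

**Theorem 3.3.** *Suppose that $\Omega$ has a hook of length $l$, and let $\varepsilon>0$. There exist*

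- *a lower semicontinuous $\Lambda:\mathbb R\times\mathbb R^2\to\{1,+\infty\}$, convex in the second variable and equal to $1$ on $\mathbb R\times B_1$,*
- *a function $u$ of finite energy, belonging to $W^{1,p}(\Omega)$ for all $p<2$, with $\operatorname{osc}u<l+\varepsilon$,*

*such that no sequence of Lipschitz functions of finite energy converges to $u$ in measure. Moreover, for a suitable continuous $\Psi\ge1$, the Lavrentiev phenomenon occurs for $(\mathcal P)$ with $L=\Lambda(t,\xi)\Psi(x,t)$ and $p<2$.*

*Proof.* Fix a small $\beta>0$ and put $z=\gamma(-\beta)$, $z'=\gamma(l+\beta)$. Let $\Lambda=1$ on the closed set
$$\{|\xi|\le1\}\cup\{-\beta\le t\le l+\beta,\ \xi\cdot\gamma'(t)\le1\},$$
and $\Lambda=+\infty$ elsewhere.

*i) A first function.* Choose coordinates with $\gamma(0)=0$, $\gamma'(0)=(1,0)$ and $e=(0,1)$. Let $T:[0,\gamma_2(l)]\to[0,l]$ be the inverse of $\gamma_2$, extended to $\mathbb R$ by constants. Set $u_0(x)=T(x_2)$. Almost everywhere, either $\nabla u_0=0$ or $\nabla u_0\cdot\gamma'(u_0)=1$. Since $\gamma_2'$ has simple zeros at $0$ and $l$, we have $\int|T'|^p=\int_0^l(\gamma_2')^{1-p}<\infty$ for $p<2$.

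*ii) Modification near the ends of the hook.* Near the origin, $\Omega=\{x_2<g(x_1)\}$ with $g(0)=g'(0)=0$ and $g''>0$. Let
$$W=\big(\Omega\cap\{|x_1|<3\beta,\ -3\beta<x_2<\beta\}\big)\setminus\{x_1\ge0,\ x_2\ge0\}.$$
For small $\beta$, the top side of this rectangle lies outside $\Omega$, we have $u_0<4\beta$ on $W$, and $\gamma_1'>0$ on $[-\beta,4\beta]$.

Define $f=t$ on the ray $\mathbb R_+\gamma'(t)$ for $-\beta\le t\le0$, and $f=-\beta$ on the rest of $W$. Then $|\nabla f|\le C/|x|$ and $\nabla f\cdot\gamma'(f)=0$ a.e. On $W$ set
$$P=\max\Big\{f,\ -\beta+5(-2\beta-x_1)^+,\ -\beta+\big(|x-z|-\tfrac\beta4\big)^+\Big\}-\big(\tfrac\beta4-|x-z|\big)^+ .$$
We have $P\ge u_0$ on $\Omega\cap\partial W$. Indeed, the first term of the maximum gives this on the positive $x_1$-axis, the second on the left side, and the third on the bottom and right sides.

We may therefore replace $u_0$ by $\min\{u_0,P\}$ on $W$. The new function is in $W^{1,p}$ for $p<2$. It equals $-\frac54\beta+|x-z|$ on $\Omega\cap B_{\beta/4}(z)$ and is at least $-\beta$ elsewhere. Its energy is finite: each of the functions involved has $|\nabla\cdot|\le1$, or satisfies the constraint $\xi\cdot\gamma'(t)\le1$ at the levels where it is used.

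The quantity $\nabla u\cdot\gamma'(u)$ is unchanged when $u,\gamma(t)$ are replaced by $l-u,\gamma(l-t)$. So we can make the symmetric modification near $\gamma(l)$. The resulting function $u$ has finite energy, is Lipschitz near $z$ and $z'$, and satisfies
$$u(z)=-\tfrac54\beta,\qquad u(z')=l+\tfrac54\beta,\qquad \operatorname{osc}u=l+\tfrac52\beta .$$

*iii) If $w$ is Lipschitz, has finite energy and $w(z)<-\beta$, then $w(z')\le l+\beta$.* Extend $\gamma'$ by constants outside $[-\beta,l+\beta]$. It is Lipschitz, and $\nabla w\cdot\gamma'(w)\le1$ a.e.

Choose a Lipschitz vector field $n$ such that $B_\tau(x+\tau n(x))\subset\Omega$ for all $x\in\overline\Omega$ and small $\tau>0$. For $y\in B_\tau$ set
$$E(t)=w\big(\gamma(t)+\tau n(\gamma(t))+y\big)-t .$$
By Fubini's theorem, for a.e. $y$ the chain rule and the constraint hold for a.e. $t$. Thus
$$E'\le\nabla w\cdot\big(\gamma'(t)-\gamma'(w)\big)+C\tau\le C(|E|+\tau),$$
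where $C$ depends on $w$ but not on $\tau$. For small $\tau$ we have $E(-\beta)<0$, so Gronwall's lemma gives $E(l+\beta)\le C'\tau$. Let $\tau\to0$.

*iv) Conclusion.* Suppose that Lipschitz functions $w_n$ of finite energy converge to $u$ in measure near $z$ and $z'$. The gradients of $\min\{w_n,-\beta\}$ and $\max\{w_n,l+\beta\}$ are bounded by $1$, so these truncations converge uniformly near $z$ and $z'$. Hence $w_n(z)<-\beta$ and $w_n(z')>l+\beta$ for large $n$, contradicting Step iii).

Finally, let $\psi\ge0$ be continuous, positive at $z,z'$, and supported in $B_{\beta/4}(z)\cup B_{\beta/4}(z')$. With $\Psi=1+\psi(x)|t-u(x)|^2$, the minimum of $F$ is $F(u)=|\Omega|$. A Lipschitz minimizing sequence would converge to $u$ in measure near $z,z'$, which is impossible. ∎

**Corollary 3.4.**

1. *Every bounded planar $C^2$ domain that is not simply connected has a hook. Hence Theorem 3.3 applies to it.*
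2. *Let $K\subset\mathbb R^2$ be a convex body with $C^2$ boundary of positive curvature. Let $l_K$ be the least length of an arc of $\partial K$ along which the tangent turns by $\pi$. Let $U\supset K$ be a bounded convex $C^2$ domain with $\operatorname{dist}(K,\partial U)\ge l_K$. Then $\ell(U\setminus K)=l_K$, and on $U\setminus K$ Claim 1 of Theorem 3.1 fails, for $p<2$, with any larger constant. In particular $\ell(\{1<|x|<5\})=\pi$.*

*Proof.* 1. By Sard's theorem, choose $e$ so that $\pm e$ are regular values of the outer normal. The height $x\cdot e$ then has finitely many critical points on $\partial\Omega$, all nondegenerate. A small rotation of $e$ makes their heights distinct. Indeed, the derivative of a critical height with respect to the angle is $x\cdot e^\perp$, which separates points of equal height.

The components of the level sets of the height in $\overline\Omega$ are segments or points. Collapsing each of them gives a finite graph, the Reeb graph, with the homotopy type of $\overline\Omega$. It therefore contains a cycle.

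The lowest vertex of the cycle has two ascending edges, so it corresponds to a concave boundary point with outer normal $e$. Follow the cycle upward until it first turns downward. That vertex corresponds to a concave boundary point with outer normal $-e$. The edges traversed represent a stack of regions with connected horizontal sections, consecutive regions meeting along a nondegenerate segment. Through this stack we can draw a strictly ascending $C^2$ curve that follows $\partial\Omega$ near the two points. Prolonged along $\partial\Omega$, it is a hook.

2. A shortest arc gives a hook of length $l_K$. Theorems 3.1 and 3.3 then yield $\ell(U\setminus K)\le l_K$, as well as the failure of any larger constant.

Now let $\gamma$ be a path of length less than $l_K$. If it misses $\partial K$, it is free with $d=x_*-\gamma$, where $x_*\in U$. Otherwise it misses $\partial U$. Its projection on $K$ lies in an arc shorter than $l_K$, whose normals lie in an open half circle. So $\gamma$ is free with a constant $d$. ∎

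**Remark 3.5.** The threshold is also optimal in dimension $N\ge3$, on $(U\setminus K)\times(0,1)^{N-2}$. The gap persists on this cylinder by Fubini's theorem. Paths shorter than $l_K$ remain free: in the last step above, add a small multiple of $x_*-\gamma$ to the constant vector, with $x_*\in U\times(0,1)^{N-2}$.

The following radial version of Alberti's example [16] shows that the constant in Claim 2 is optimal.

**Example 3.6.** Let $N\ge2$, $p=1$, $\Omega=\{1<|x|<2\}$ and $\varepsilon>0$. Take $Y\in C^1(\mathbb R)$ with $Y(0)=1$, $Y(1+\varepsilon)=2$ and $0\le Y'\le1$, where $Y'$ vanishes at exactly one point, lying in $(0,1+\varepsilon)$. Set $\Lambda(t,\xi)=0$ if $Y'(t)|\xi|\le1$, and $\Lambda=+\infty$ otherwise. Then (B) holds with $\nu=1$.

The function $u=Y^{-1}(|x|)$ has zero energy, is not Lipschitz, and has the boundary values of $\varphi=(1+\varepsilon)(|x|-1)$. If $w$ is an admissible Lipschitz function of finite energy, then $|\nabla Y(w)|\le1$. The boundary values force $Y(w)=|x|$, so $w=u$. Hence no such $w$ exists.

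### 3.3 Non-occurrence of the phenomenon

**Corollary 3.7.** *In addition to the Basic Assumptions, suppose that (3.1) holds, that $\Lambda(\cdot,0)$ is bounded, and that for each $K>0$ there is $\nu_K>0$ such that $\Lambda$ is bounded on $[-K,K]\times B_{\nu_K}$.*

1. *If $\ell(\Omega)=+\infty$, the Lavrentiev phenomenon does not occur for $(\mathcal P)$.*
2. *If $\operatorname{Lip}\varphi<\nu_K$ for all $K$, it does not occur for $(\mathcal P_\varphi)$.*

*Proof.* Let $u$ be admissible with $F(u)<+\infty$. For large $K$, its truncation $u^K$ at the levels $\pm K$ is admissible and $F(u^K)\le F(u)+C|\{|u|\ge K\}|$. Apply Theorem 3.1 to $u^K$ and let $K\to\infty$. ∎

## 4. Proof of Theorem 3.1

Replacing $u,\varphi,L$ by $u/\nu$, $\varphi/\nu$, $L(x,\nu t,\nu\xi)$, we assume $\nu=1$. Fix $[a,b]\subset\mathcal O$ with $a<\operatorname{ess\,inf}u$ and $b>\operatorname{ess\,sup}u$, and fix $r\in(0,1)$, in such a way that:

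- for Claim 1, $b-a<r\,\ell(\Omega)$;
- for Claim 2, $\operatorname{Lip}\varphi<r$ and, after truncating $\varphi$, $a<\varphi<b$.

Set $Q=\Omega\times(a,b)$ and $V_u(x,t)=1_{\{u(x)<t\}}$.

### 4.1 Model Lagrangians

A *model Lagrangian* is determined by the following data:

- a compact set $E\subset[a,b]$ containing $a$ and $b$;
- finitely many compact sets $E_i\subset[a,b]$, vectors $\eta_i\in\mathbb R^N$, and continuous functions $c_i:\mathbb R^N\to[0,\infty)$.

It is the function $h(x,t,\xi)=1_{E^c}(t)+h_0(x,t,\xi)$, where $h_0$ is the least applicable value among
$$0\ \text{ if }\xi=0,\qquad 1\ \text{ if }|\xi|\le r,\qquad c_i(x)\ \text{ if }t\in E_i\text{ and }\xi=\eta_i,$$
and $h_0=+\infty$ if none applies. Let $H$ be the convex envelope of $h$ in $\xi$, and let $\mathcal H(w)=\int_\Omega H(x,w,\nabla w)\,dx$. Since $h(x,t,\cdot)$ is lower semicontinuous and bounded on its compact domain, the envelope is lower semicontinuous and is attained.

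Let $\mathcal S$ be the convex set of bounded Borel fields $\sigma=(m,\rho):Q\to\mathbb R^N\times\mathbb R$ with compact support, such that $\rho$ is Lipschitz, $m(\cdot,t)$ is Lipschitz uniformly in $t$, and
$$m(x,t)\cdot\xi-\rho(x,t)\le h(x,t,\xi)\qquad\text{for all }x,t,\xi. \tag{4.1}$$
Then $\operatorname{div}\sigma=\operatorname{div}_xm+\partial_t\rho$ is bounded. Testing (4.1) on $B_r$ gives
$$r|m|\le\rho+2. \tag{4.2}$$
For $V\in L^\infty(Q)$ put $J(V)=\sup_{\sigma\in\mathcal S}\int_QV\operatorname{div}\sigma$.

**Lemma 4.1.** *Let $J(V)<+\infty$. For every $\lambda$, the set $\{V>\lambda\}$ agrees a.e. with $\{w_\lambda(x)<t\}$ for a Lipschitz function $w_\lambda:\Omega\to[a,b]$. Moreover,*
$$\int_{\mathbb R}\mathcal H(w_\lambda)\,d\lambda\le J(V).$$

*Proof.* Let $M=\max\{r,\max_i|\eta_i|\}$. For $|e|\le1$ and every nonnegative $\psi\in C_c^\infty(Q)$, the field $\psi\,(e,M)$ lies in $\mathcal S$. Since $\psi$ can be multiplied by any positive constant, $e\cdot D_xV+MD_tV\ge0$. So $V\in BV_{\rm loc}(Q)$, and $V$ is nondecreasing in all directions $(e,M)$. Its superlevel sets are therefore epigraphs of locally $M$-Lipschitz functions. These functions are Lipschitz because $\Omega$ is a Lipschitz domain.

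To handle the measurable dependence on $t$ we use a countable family of affine minorants (compare [12]). Take a rational open box $U\times I\subset Q$, a rational vector $m_0$ and a rational $\rho_0\ge0$. Let $T$ be the Borel set of those $t$ for which $m_0\cdot\xi-\rho_0\le h_0(x,t,\xi)$ for all $x\in U$ and all $\xi$. On this box consider the field
$$(1_T(t)m_0,\ \rho_0-1)\ \text{ if }I\cap E=\emptyset,\qquad (1_T(t)m_0,\ \rho_0)\ \text{ otherwise}.$$
It satisfies (4.1) there. Enumerate these fields as $\sigma_j=(m_j(t),\rho_j)$ and their boxes as $Q_j$. A strict affine minorant of $h_0(x,t,\cdot)$ has $\rho_0>0$ and remains a minorant for nearby $x$. Hence
$$H(x,t,\xi)=\sup\{m_j(t)\cdot\xi-\rho_j:\ (x,t)\in Q_j\}.$$

If finitely many nonnegative $\psi_j\in C_c^\infty(Q_j)$ satisfy $\sum\psi_j\le1$, then $\sum\psi_j\sigma_j\in\mathcal S$. Write $DV=n|DV|$. We have
$$\int V\operatorname{div}(\psi_j\sigma_j)=-\int\psi_j\,\sigma_j\cdot n\,d|DV| .$$
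This is clear for smooth $m_j$ and extends to bounded Borel $m_j$ by a monotone class argument. Taking the supremum over the $\psi_j$, we get
$$J(V)\ge\int_Q\sup_j1_{Q_j}(-\sigma_j\cdot n)^+\,d|DV|.$$
By the coarea formula [3, Theorem 3.40], the right side equals
$$\int_{\mathbb R}\int_{\{a<w_\lambda<b\}}H(x,w_\lambda,\nabla w_\lambda)\,dx\,d\lambda.$$
Where $w_\lambda\in\{a,b\}$ the integrand vanishes a.e., since $a,b\in E$. ∎

We will use the following form of Smirnov's decomposition theorem ([19, Theorem C]; see also [18, Section 4.2]).

**Lemma 4.2.** *For $\sigma\in\mathcal S$ there is a finite measure $\pi$ on Lipschitz curves $\Gamma:[0,1]\to\operatorname{supp}\sigma$ such that:*

- *$\Gamma(0)$ and $\Gamma(1)$ are distributed as $(\operatorname{div}\sigma)^+dx\,dt$ and $(\operatorname{div}\sigma)^-dx\,dt$, respectively;*
- *for $\pi$-a.e. $\Gamma$, we have $\Gamma'=\mu_\Gamma\,\sigma(\Gamma)$ a.e., with $\mu_\Gamma\ge0$;*
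- *$\int\!\int_0^1f(\Gamma)\,\mu_\Gamma\,ds\,d\pi\le\int_Qf$ for every Borel $f\ge0$.*

### 4.2 Approximation for the convexified model

**Proposition 4.3.** *Under the hypotheses of Claim 1 or Claim 2, there is a constant $C_0$ with the following property. For all $\delta,r_0,R>0$ there is $\kappa>0$ such that, whenever a model Lagrangian $h$ and a Borel map $\zeta:\Omega\to\mathbb R^N$ satisfy*
$$\|\zeta-\nabla u\|_1\le\kappa,\qquad\int_\Omega\ \sup_{x\in B_{r_0}(y)}h(x,u(y),\zeta(y))\,dy\le\delta, \tag{4.3}$$
*there is a Lipschitz function $w:\Omega\to[a,b]$ with*
$$\mathcal H(w)+R\|w-u\|_1\le C_0\delta .$$
*In the case of Claim 2, $w=\varphi$ on $\partial\Omega$.*

It is essential that $\kappa$ does not depend on $h$.

*Proof.* Let $k$ be a smooth probability kernel supported in $B_1$ and positive in its interior. Put $C_k=\|k\|_\infty$ and $k_\varepsilon=\varepsilon^{-N}k(\cdot/\varepsilon)$. Set
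$$V_\varepsilon(x,t)=\int k_\varepsilon(x-y)\,1_{\{u(y)<t\}}\,dy .$$
Let $V_{\varepsilon,\vartheta}$ be its convolution in $t$ with a standard mollifier $q_\vartheta$. Then
$$DV_{\varepsilon,\vartheta}(x,t)=\int k_\varepsilon(x-y)\,q_\vartheta(t-u(y))\,(-\nabla u(y),1)\,dy. \tag{4.4}$$

We record how to pass to the limit as $\vartheta\to0$ for a fixed $\sigma\in\mathcal S$. By (2.1), for a.e. $y$ either $\nabla u(y)=0$, or $u(y)$ is a Lebesgue point of $t\mapsto m(\cdot,t)\in L^1(\Omega)$. Also, $\rho$ is continuous and $\sigma$ is bounded. In the integrals below, dominated convergence therefore allows us to replace $t$ by $u(y)$ in the limit.

**The case of Claim 1.**

*i) Duality.* On the weak-$*$ compact convex set $\{0\le V\le1\}$, the function
$$\|V-V_u\|_1=\int_Q(1-2V_u)(V-V_u)$$
is affine and continuous. By the minimax theorem [13],
$$\min_V\big(J(V)+R\|V-V_u\|_1\big)=\sup_{\sigma\in\mathcal S}\ \min_V\Big(\int_QV\operatorname{div}\sigma+R\|V-V_u\|_1\Big).$$
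For a minimizer $V$ on the left, $\|V-V_u\|_1=\int_0^1\|w_\lambda-u\|_1\,d\lambda$. In view of Lemma 4.1, it suffices to find, for each fixed $\sigma\in\mathcal S$, a function $0\le V\le1$ with
$$\int_QV\operatorname{div}\sigma+R\|V-V_u\|_1\le C_0\delta. \tag{4.5}$$

*ii) A mass bound.* We have $\int_Q\operatorname{div}\sigma=0$. If $\|\operatorname{div}\sigma\|_1\ge2R|Q|$, then $V=1_{\{\operatorname{div}\sigma<0\}}$ satisfies (4.5). Otherwise $\int_\Omega\rho(x,t)\,dx\le2R|Q|$ for every $t$, and (4.2) gives
$$\int_\Omega|m(x,t)|\,dx\le M_1:=\frac{2R|Q|+2|\Omega|}r\qquad\text{for all }t. \tag{4.6}$$

*iii) Cutting the curves.* Fix $\beta>0$ such that $\ell_0:=(b-a)/r+2\beta<\ell(\Omega)$. Take $A,\varepsilon_0$ from Lemma 2.3. For a curve $\Gamma=(\gamma,\tau)$ of Lemma 4.2, define
$$S(s)=\int_0^s\big(|\gamma'|-\tau'/r\big)^+,\qquad\theta_j=\big(1-|S/\beta-j|\big)^+\quad(j=0,1,\dots).$$
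By (4.2), $S'\le2\mu_\Gamma/r$. Hence
$$\sum_j\theta_j=1,\qquad\sum_j|\theta_j'|\le\frac{4\mu_\Gamma}{r\beta}. \tag{4.7}$$
The function $\theta_j$ vanishes outside the interval $I_j=\{|S/\beta-j|\le1\}$. Since $|\gamma'|\le\tau'/r+S'$ and $\tau$ takes values in $(a,b)$, the length of $\gamma$ on $I_j$ is at most $\ell_0$. Lemma 2.3 provides displacements $d_j$ on $I_j$, with $d_j'=-\alpha_j\gamma'$.

*iv) Definition of $V$.* Let $\varepsilon\le\min\{\varepsilon_0,\ 1/A,\ r_0/(2A)\}$ and set
$$W_\Gamma(s)=\sum_j\theta_j(s)\,V_{\varepsilon,\vartheta}\big(\gamma(s)+\varepsilon d_j(s),\tau(s)\big)\in[0,1].$$
By Lemma 2.3, this involves only values of $u$ inside $\Omega$. Each of the values of $V_{\varepsilon,\vartheta}$ appearing here differs from $V_u(\Gamma(s))$ by at most $\omega(\Gamma(s))$, where
$$\omega(x,t)=C_k\varepsilon^{-N}\int_{\Omega\cap B_{2A\varepsilon}(x)}\Big|\int_{-\infty}^{t-u(y)}q_\vartheta-V_u(x,t)\Big|\,dy .$$
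As $\vartheta\to0$, $\int_Q\omega$ tends to
$$\omega_0(\varepsilon)=C_k\varepsilon^{-N}\int_\Omega\int_{\Omega\cap B_{2A\varepsilon}(x)}|u(x)-u(y)|\,dy\,dx .$$
By continuity of translations in $L^1$, $\omega_0(\varepsilon)\to0$ as $\varepsilon\to0$.

Define $V(x,t)$ by disintegrating $\pi$:

- where $\operatorname{div}\sigma>0$, it is the mean of $W_\Gamma(0)$ over the curves starting at $(x,t)$;
- where $\operatorname{div}\sigma<0$, it is the mean of $W_\Gamma(1)$ over the curves ending at $(x,t)$;
- elsewhere it is $V_u(x,t)$.

Then $0\le V\le1$, $|V-V_u|\le\omega$, and
$$\int_QV\operatorname{div}\sigma=\int\big(W_\Gamma(0)-W_\Gamma(1)\big)\,d\pi=-\int\!\int_0^1W_\Gamma'\,ds\,d\pi .$$

*v) The estimate.* Since $\sum\theta_j'=0$, (4.7) shows that the terms of $-W_\Gamma'$ containing $\theta_j'$ sum to at most $4\mu_\Gamma\,\omega(\Gamma)/(r\beta)$. By (4.4), the other terms sum to
$$\mu_\Gamma\sum_j\theta_j\int k_\varepsilon(\gamma+\varepsilon d_j-y)\,q_\vartheta(\tau-u(y))\,\big[(1-\varepsilon\alpha_j)\,m(\Gamma)\cdot\nabla u(y)-\rho(\Gamma)\big]\,dy .$$
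As $0\le1-\varepsilon\alpha_j\le1$, the bracket is at most $\Phi(\Gamma,\nabla u(y))$, where
$$\Phi(x,t,\xi)=\max\{m(x,t)\cdot\xi-\rho(x,t),\ -\rho(x,t),\ 0\}.$$
Bound $k_\varepsilon$ by its supremum, apply the last assertion of Lemma 4.2, and let $\vartheta\to0$. We obtain
$$\limsup_{\vartheta\to0}\int_QV\operatorname{div}\sigma\le\frac{4\,\omega_0(\varepsilon)}{r\beta}+C_k\varepsilon^{-N}\int_\Omega\int_{\Omega\cap B_{2A\varepsilon}(y)}\Phi(x,u(y),\nabla u(y))\,dx\,dy .$$
The function $h(x,t,\cdot)$ is minimal at $0$. So (4.1) gives $\Phi(x,t,\xi)\le h(x,t,\zeta)+|m(x,t)|\,|\xi-\zeta|$ for every vector $\zeta$. By (4.3) and (4.6), the upper limit of the left side of (4.5) is at most
$$C_k|B_{2A}|\,\delta+\Big(R+\frac4{r\beta}\Big)\omega_0(\varepsilon)+C_k\varepsilon^{-N}M_1\kappa .$$
Choose $\varepsilon$, and then $\kappa$, so that the last two terms add up to less than $\delta$. These choices do not depend on $h$ or $\sigma$. For small $\vartheta$ we get (4.5) with $C_0=C_k|B_{2A}|+1$.

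**The case of Claim 2.** Extend $u$ by $\varphi$ outside $\Omega$. Let $\varepsilon\le r_0$, and let $\Omega_\varepsilon$ be the $\varepsilon$-neighborhood of $\Omega$.

*i′) The energy of the convolution.* For $\sigma\in\mathcal S$, letting $\vartheta\to0$ in (4.4) gives
$$\int_QV_\varepsilon\operatorname{div}\sigma=\int_{\Omega_\varepsilon}\int_\Omega k_\varepsilon(x-y)\big[m(x,u(y))\cdot\nabla u(y)-\rho(x,u(y))\big]\,dx\,dy .$$
For $y\notin\Omega$ the bracket is at most $2$. For $y\in\Omega$ it is at most
$$h(x,u(y),\zeta(y))+|m(x,u(y))|\,|\nabla u(y)-\zeta(y)| .$$
To absorb the last term, add to $V_\varepsilon$ the nondecreasing function
$$\Xi(t)=\frac{C_k}{r\varepsilon^N}\int_{\Omega\cap\{u<t\}}|\nabla u-\zeta|\,dy .$$
It contributes $-\frac{C_k}{r\varepsilon^N}\int_\Omega|\nabla u-\zeta|(y)\int_\Omega\rho(x,u(y))\,dx\,dy$. By (4.2) and (4.3),
$$J(V_\varepsilon+\Xi)\le\delta+2|\Omega_\varepsilon\setminus\Omega|+2|\Omega|\,\Xi(b)\le2\delta,$$
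provided $\varepsilon$ is small and $\kappa$ is small in terms of $\varepsilon$.

*ii′) Two level functions.* Put $s=(r-\operatorname{Lip}\varphi)/8$. Let $x_0\in\partial\Omega$ and $|x-x_0|<3\varepsilon/8$. The set $B_{s\varepsilon}(x_0)\setminus\Omega$ lies in $B_{\varepsilon/2}(x)$ and has measure comparable to $\varepsilon^N$. On it, $|u-\varphi(x_0)|\le rs\varepsilon$. So, for some $c\in(0,1/2)$ independent of $\varepsilon$, $x$ and $x_0$,
$$V_\varepsilon(x,t)\ge c\ \text{ if }t>\varphi(x_0)+rs\varepsilon,\qquad V_\varepsilon(x,t)\le1-c\ \text{ if }t<\varphi(x_0)-rs\varepsilon .$$
Take $\kappa$ so small that $\Xi\le c/4$. Apply Lemma 4.1 to $V_\varepsilon+\Xi$, and choose one level in $(c/2,c)$ and one in $(1-3c/4,1-c/4)$. This gives Lipschitz functions $w_-\le w_+$ with
$$\mathcal H(w_\pm)\le\frac{4\delta}c,\qquad\|w_\pm-u\|_1\le\frac4c\|V_\varepsilon-V_u\|_1, \tag{4.8}$$
and, for $x,x_0$ as above,
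$$w_-(x)\le\varphi(x_0)+rs\varepsilon,\qquad w_+(x)\ge\varphi(x_0)-rs\varepsilon. \tag{4.9}$$

*iii′) The boundary values.* Fix an $r$-Lipschitz function $\tilde\varphi$ that equals $\varphi$ on $\partial\Omega$ and differs from $u$ a.e. in $\Omega$. We can take $\tilde\varphi=\varphi+s'\operatorname{dist}(\cdot,\partial\Omega)$ for all but countably many small $s'>0$. Let $w_0$ be the pointwise median of $w_-,\tilde\varphi,w_+$. Define
$$\varphi^+(x)=\min_{x_0\in\partial\Omega}\big(\varphi(x_0)+r|x-x_0|\big),\qquad\varphi^-(x)=\max_{x_0\in\partial\Omega}\big(\varphi(x_0)-r|x-x_0|\big).$$
Then $\varphi^-\le\tilde\varphi\le\varphi^+$.

Suppose $\operatorname{dist}(x,\partial\Omega)=s\varepsilon$. A point $x_0$ attaining either extremum satisfies $(r-\operatorname{Lip}\varphi)|x-x_0|\le2s\varepsilon$, hence $s\varepsilon\le|x-x_0|\le\varepsilon/4$. By (4.9), $\varphi^-(x)\le w_0(x)\le\varphi^+(x)$.

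Let $w$ be the median of $\varphi^-,w_0,\varphi^+$ in the strip $\Sigma=\{\operatorname{dist}(\cdot,\partial\Omega)\le s\varepsilon\}$, and $w=w_0$ elsewhere. Then $w$ is Lipschitz, takes values in $[a,b]$, and equals $\varphi$ on $\partial\Omega$. Where $w\notin\{w_-,w_+\}$ we have $|\nabla w|\le r$ a.e., so
$$\mathcal H(w)\le\frac{8\delta}c+2|\Sigma|+2\,|\{w_-<\tilde\varphi<w_+\}| .$$
On the last set, $0<|u-\tilde\varphi|\le\max|w_\pm-u|$. By (4.8), its measure and $\|w-u\|_1$ tend to $0$ with $\varepsilon$, uniformly in $h$. Choose $\varepsilon$, then $\kappa$, and take $C_0=8/c+1$. ∎

### 4.3 Removing the convexification

We recall the pyramid construction [11, 15]. Suppose that the gradient of an affine function is interior to the convex hull of a finite set. On any bounded open set, the function can be changed by an arbitrarily small amount, keeping its boundary values, into a Lipschitz function that is locally affine, with gradient in that finite set, on an open subset of full measure.

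**Lemma 4.4.** *Let $s,\delta\in(0,1)$, let $t_0$ be a density point of a compact set $K\subset\mathbb R$, and let $\xi:K\to\mathbb R^N$ be continuous. Suppose that $v\in\mathbb R^N$ satisfies*
$$|v-(1-s)\xi(t)|<s\delta/2\qquad\text{for all }t\in K. \tag{4.10}$$
*There is a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(t_0)=t_0$, $\psi'(t_0)=1$, and the following property. If $Y_0$ is affine with gradient $v$ on a ball, then $\psi\circ Y_0$ is a uniform limit of Lipschitz functions $P$ such that, a.e.,*
$$|\nabla P|\le\delta,\qquad\text{or}\qquad P\in K\ \text{ and }\ \nabla P=\xi(P). \tag{4.11}$$

*Proof.* Extend $\xi$ affinely across the gaps of $K$ and by constants outside its convex hull. The extension is uniformly continuous and satisfies (4.10). Choose $\mu\in(0,1]$ with $\mu\sup|\xi|\le\delta$, and let $\psi$ be the inverse of
$$t\mapsto t_0+\int_{t_0}^t\big(1_K+\mu^{-1}1_{K^c}\big).$$
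By the chain rule, $P=\psi(Y)$ satisfies (4.11) provided that, a.e., $|\nabla Y|\le\delta$ or $\nabla Y=\xi(\psi(Y))$. It suffices to approximate $Y_0$ by such functions $Y$.

Put $s_n=2^{-n}s$, and let $U_0$ be the open ball. We construct Lipschitz functions $Y_n$ and decreasing open sets $U_n$ such that $|\nabla Y_n|\le\delta$ a.e. off $U_n$, while on $U_n$ the function $Y_n$ is locally affine and
$$|\nabla Y_n-(1-s_n)\xi(\psi(Y_n))|<s_n\delta/2. \tag{4.12}$$
Cover almost all of $U_n$ by small disjoint open cubes. On one of them, let $\eta$ be the gradient of $Y_n$ and $\xi_*$ the value of $\xi(\psi(Y_n))$ at the center. Set
$$\eta'=(1-s_{n+1})\xi_*,\qquad\theta=\frac{s_{n+1}}{1-s_{n+1}}\in(0,1).$$
Then $(1-\theta)\eta'=(1-s_n)\xi_*$. By (4.12), $\eta=(1-\theta)\eta'+\theta\eta''$ with $|\eta''|<\delta$. So $\eta$ is interior to the convex hull of $\eta'$ and finitely many points of $B_\delta$.

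Apply the pyramid construction in each cube to obtain $Y_{n+1}$. Let $U_{n+1}$ be the union, over the cubes, of the open sets where the gradient is $\eta'$. If the cubes and the perturbations are small enough, (4.12) holds for $n+1$, and $\|Y_{n+1}-Y_n\|_\infty$ is as small as we wish.

Thus $Y_n$ converges uniformly to a function $Y$ close to $Y_0$, with uniformly bounded gradients. On $\bigcap U_n$ we have $\nabla Y_n\to\xi(\psi(Y))$. At almost every other point, $\nabla Y_n$ is eventually constant and lies in $B_\delta$. Dominated convergence identifies these limits with $\nabla Y$. ∎

**Lemma 4.5.** *Let $h$ be a model Lagrangian and $s,\delta\in(0,1)$. Suppose that there are continuous maps $\xi_i:E_i\to\mathbb R^N$ with $|\eta_i-(1-s)\xi_i|<s\delta/2$ on $E_i$. Let $w:\Omega\to[a,b]$ be Lipschitz with $\mathcal H(w)<+\infty$, and let $\varepsilon>0$.*

*There is a Lipschitz function $\tilde w:\Omega\to[a,b]$ with $\tilde w=w$ on $\partial\Omega$ and $\|\tilde w-w\|_\infty\le\varepsilon$, and there is a measurable partition of $\Omega$ into sets $Z_0$, $Z_1$, $U_i$, such that, a.e.:*

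- *on $Z_0$, $\tilde w\in E$ and $\nabla\tilde w=0$;*
- *on $Z_1$, $|\nabla\tilde w|\le1$;*
- *on $U_i$, either $|\nabla\tilde w|\le\delta$, or $\tilde w\in E_i$ and $\nabla\tilde w=\xi_i(\tilde w)$.*

*Moreover,*
$$|Z_1|+\sum_i\int_{U_i}c_i\,dx\le\mathcal H(w)+\varepsilon .$$

*Proof.* Consider a point $x_0$ where $w$ is differentiable with $\xi_0=\nabla w(x_0)\ne0$, and which is a Lebesgue point of $H(\cdot,w,\nabla w)$. Put $t_0=w(x_0)\in(a,b)$. By (2.1), we may assume that $t_0$ is a density point of each of the sets $E,E_i$ that contains it.

By Carathéodory's theorem there are affinely independent vectors $v_j$ and positive weights $\theta_j$ of sum $1$ such that
$$\xi_0=\sum\theta_jv_j,\qquad H(x_0,t_0,\xi_0)=1_{E^c}(t_0)+\sum\theta_jh_0(x_0,t_0,v_j).$$
Call $v_j$ of *zero type*, *ball type* or *type $i$*, according to the alternative that gives the value of $h_0$. At least one $v_j$ is not of zero type. If there are fewer than $N+1$ vectors, split that one into several nearby vectors with the same barycenter, so as to obtain $N+1$ affinely independent vectors. The new vectors inherit its type and cost. They still satisfy $|v_j|<1$ in the ball case, and (4.10) for $\xi_i$ in the case of type $i$.

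Now $\xi_0$ is interior to the simplex with vertices $v_j$. Hence
$$\Delta=\{z:\ 1+\min_j(v_j-\xi_0)\cdot z\ge0\}$$
is a compact neighborhood of $0$, contained in the interior of some ball $B_C$. Let $\Delta_j$ be the part of $\Delta$ where the index $j$ attains the minimum. The divergence theorem gives $\sum|\Delta_j|(v_j-\xi_0)=0$, so $|\Delta_j|=\theta_j|\Delta|$.

For small $\tau>0$, choose functions $P_j$ on $B_{C\tau}(x_0)$ at uniform distance $o(\tau)$ from $t_0+\tau+v_j\cdot(x-x_0)$, as follows:

- for the ball type, take this affine function itself;
- for the zero type, take a constant, belonging to $E$ if $t_0\in E$, which is possible by density;
- for type $i$, use Lemma 4.4 with $K=E_i$.

Let $P=\min_jP_j$ and $S_\tau=\{P\ge w\}$. For small $\tau$, the set $S_\tau$ is compact, lies in the interior of $B_{C\tau}(x_0)$, and contains a ball about $x_0$ of radius comparable to $\tau$. Partition it according to the first index $j$ with $P=P_j$. After rescaling, these parts converge in measure to the sets $\Delta_j$.

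Assign a part of type $i$ to $U_i$. Assign the part of zero type to $Z_0$ if $t_0\in E$, and all other parts to $Z_1$. The contribution of $S_\tau$ to $|Z_1|+\sum\int_{U_i}c_i$ is then at most $(H(x_0,t_0,\xi_0)+o(1))|S_\tau|$. For small $\tau$ this is at most
$$\int_{S_\tau}\Big(H(x,w,\nabla w)+\frac\varepsilon{|\Omega|}\Big)dx .$$
We may also require that $P\in(a,b)$ and $P-w\le\varepsilon$ on $S_\tau$.

By Vitali's covering theorem for regular families of closed sets [17, Chapter IV], countably many disjoint sets $S_\tau$ cover almost all of $\{\nabla w\neq0\}$. Let $\tilde w=P$ on each of them and $\tilde w=w$ elsewhere. All the functions $P$ have gradients bounded by $\max\{1,\max_i\|\xi_i\|_\infty\}$. So $\tilde w$ is Lipschitz and has the boundary values of $w$.

Outside the selected sets, $\nabla w=0$ and $H(x,w,\nabla w)=1_{E^c}(w)$ a.e. Assign these points to $Z_0$ if $w\in E$ and to $Z_1$ otherwise. ∎

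### 4.4 Conclusion

For $(t,\xi)\in D$, regard $\mathbf L(t,\xi)=L(\cdot,t,\xi)$ as an element of the separable Banach space $C(\overline\Omega)$. The map $\mathbf L$ is Borel and $\|\mathbf L\|=\Lambda$. Fix Borel representatives of $u$ and $\nabla u$, and set
$$\Omega_1=\{\nabla u\ne0\},\qquad X(y)=\big(\nabla u(y),\ \mathbf L(u(y),\nabla u(y))\big).$$
We use the norm $|\xi|+\|f\|$ on pairs $(\xi,f)$. Let $\delta\in(0,1)$. Below, $C$ denotes constants independent of $\delta$.

*i) Choice of $E$ and $R$.* Apply Lusin's theorem to the image of Lebesgue measure under $u$. It gives a compact set $E\subset[a,b]$, containing $a$ and $b$, on which $\mathbf L(\cdot,0)$ is continuous, with $|\{u\notin E\}|\le\delta$. Choose $R\ge1$ such that
$$\|\mathbf L(t,0)-\mathbf L(t',0)\|\le\delta+R|t-t'|\qquad\text{for }t,t'\in E. \tag{4.13}$$

*ii) Choice of the cost and of $r_0$.* Choose bounded continuous maps $g,G,\chi$ on $\mathbb R^N$, with values in $\mathbb R^N$, $C(\overline\Omega)$ and $[0,1]$ respectively, such that
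$$\int_\Omega\Big(|\nabla u-g|^p+\|\mathbf L(u,\nabla u)-G\|+|1_{\Omega_1}-\chi|\Big)\,dx\le\delta. \tag{4.14}$$
Put
$$c\big(x;(\xi,f)\big)=|\xi-g(x)|^p+\|f-G(x)\|+1-\chi(x).$$
By dominated convergence there is $r_0>0$ with
$$\int_{\Omega_1}\sup_{x\in B_{r_0}(y)}c(x;X(y))\,dy\le2\delta .$$
Let $\kappa$ be given by Proposition 4.3 for $4\delta$, $r_0$ and $R$.

*iii) Choice of the model.* Let $s\in(0,1)$. By Lusin's theorem there are finitely many disjoint compact sets $A_i\subset\Omega_1$ with $|\Omega_1\setminus\bigcup A_i|<s$, on each of which $u$ and $X$ are continuous and $X$ oscillates by less than $s\delta/2$.

For $t\in u(A_i)$, let $y_i(t)$ be the lexicographically least point of $A_i\cap u^{-1}(t)$. This map is Borel. By Lusin's theorem again, there are compact sets $E_i\subset u(A_i)$ on which $y_i$ is continuous, and such that the sets $A_i'=A_i\cap u^{-1}(E_i)$ still satisfy $|\Omega_1\setminus\bigcup A_i'|<s$.

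Pick $X_i=(\bar\xi_i,f_i)\in X(A_i)$ and set
$$\eta_i=(1-s)\bar\xi_i,\qquad c_i=c(\cdot\,;X_i),\qquad\xi_i(t)=\nabla u(y_i(t)).$$
These data and $E$ define a model Lagrangian satisfying the hypothesis of Lemma 4.5.

Let $\zeta=\eta_i$ on $A_i'$, and $\zeta=0$ elsewhere. As $s\to0$, we have $\|\zeta-\nabla u\|_1\to0$, and the integral in (4.3) is at most $\delta+2\delta+o(1)$. Fix $s$ so small that (4.3) holds with $4\delta$ in place of $\delta$.

Proposition 4.3 and Lemma 4.5 now yield an admissible Lipschitz function $u_\delta:\Omega\to[a,b]$, and a partition $Z_0,Z_1,U_i$, with
$$R\|u_\delta-u\|_1+|Z_1|+\sum_i\int_{U_i}c_i\,dx\le C\delta. \tag{4.15}$$

*iv) Convergence in norm.* Let $\mathcal G$ be the union over $i$ of the parts of $U_i$ where $u_\delta\in E_i$ and $\nabla u_\delta=\xi_i(u_\delta)$. On the $i$-th part,
$$\big(\nabla u_\delta,\mathbf L(u_\delta,\nabla u_\delta)\big)=X(y_i(u_\delta)),$$
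which is within $\delta$ of $X_i$. Hence (4.14) and (4.15) give
$$\int_{\mathcal G}\Big(|\nabla u_\delta-\nabla u|^p+\|\mathbf L(u_\delta,\nabla u_\delta)-\mathbf L(u,\nabla u)\|\Big)dx\le C\delta,\qquad\Big|\bigcup_iU_i\setminus\Omega_1\Big|\le C\delta. \tag{4.16}$$
Off $\mathcal G$ we have $|\nabla u_\delta|\le\delta$, except on $Z_1$, where $|\nabla u_\delta|\le1$. Therefore $\nabla u_\delta-1_{\mathcal G}\nabla u\to0$ in $L^p$ as $\delta\to0$.

Since $u_\delta\to u$ in $L^1$, it follows that $1_{\Omega\setminus\mathcal G}\nabla u\to0$ in distributions. These functions are dominated by $|\nabla u|$, so they converge weakly in $L^1$. Testing with $1_{\Omega_1}\nabla u/|\nabla u|$ gives $\int_{\Omega\setminus\mathcal G}|\nabla u|\to0$, and hence
$$|\Omega_1\setminus\mathcal G|\to0. \tag{4.17}$$
As the functions $u_\delta$ are uniformly bounded, we conclude that $u_\delta\to u$ in $W^{1,p}(\Omega)$.

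*v) Convergence in energy.* Let $Z=(Z_0\cap\{u\in E\})\setminus\Omega_1$. Both gradients vanish a.e. on $Z$. By (4.13) and (4.15),
$$\int_Z\|\mathbf L(u_\delta,\nabla u_\delta)-\mathbf L(u,\nabla u)\|\,dx\le C\delta .$$
The complement of $\mathcal G\cup Z$ is contained in
$$(\Omega_1\setminus\mathcal G)\cup\Big(\bigcup_iU_i\setminus\Omega_1\Big)\cup Z_1\cup\{u\notin E\},$$
so its measure tends to $0$ by Step i) and (4.15)–(4.17). On this complement, $\Lambda(u_\delta,\nabla u_\delta)$ is uniformly bounded by $(\mathrm B_{u,\nu})$, and $\Lambda(u,\nabla u)$ is a fixed integrable function. Together with (4.16), this gives
$$\int_\Omega\|\mathbf L(u_\delta,\nabla u_\delta)-\mathbf L(u,\nabla u)\|\,dx\to0 .$$
In particular, $L(x,u_\delta,\nabla u_\delta)\to L(x,u,\nabla u)$ in $L^1(\Omega)$. This proves both claims of Theorem 3.1. ∎

For background on relaxation in the presence of gradient constraints, see also [14].
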